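\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\ind}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{Exact recurrence region of multiuser Aloha when a slot can carry three arrival bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider slotted Aloha with any finite number of users, independent i.i.d.\ arrivals, and independent i.i.d.\ channels that can carry several packets per slot. Suppose that, for each user, the mean capacity of a usable slot is at least three times the mean size of an arriving burst. We prove that the network can be made positive recurrent, by attempt probabilities depending only on each user's own channel, if and only if the arrival rates lie in the open saturation throughput region. Outside the closure of that region, every such choice gives a transient network. Only first moments are needed. In particular, for Bernoulli arrivals, the analogue of the Tsybakov--Mikhailov and Rao--Ephremides conjecture holds for every number of users when a slot carries three or more packets. The single packet conjecture is not settled here.

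\vspace{0.1in} \noindent \textbf{Key words:} Multiuser Aloha, batch transmission, recurrence region, Lyapunov function.

\vspace{0.1in} \noindent \textbf{AMS 2000 Subject Classification:} Primary: 60J10, 60K25; Secondary: 90B15, 90B18.
\end{abstract}

\section{Introduction}\label{intro}
Suppose that \(M\) buffered users share a collision channel, and that user \(i\) transmits with probability \(p_i\) whenever it has a packet. If no queue is ever empty, then user \(i\) succeeds in a fraction \(p_i\prod_{j\neq i}(1-p_j)\) of the slots. Varying the \(p_i\) gives the \emph{saturation throughput region}. For single packet transmissions, a conjecture going back to Tsybakov and Mikhailov~\cite{tm} and Rao and Ephremides~\cite{re} says that no arrival rates beyond this region can be supported. The difficulty is that queues do become empty, and correlations between their empty periods could conceivably reduce collisions.

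The conjecture is known for two users~\cite{tm,re}. Anantharam~\cite{anan} proved it for all \(M\) for a particular arrival process that is correlated across users. Bordenave, McDonald and Proutiere~\cite{bmp} proved an asymptotic version as \(M\to\infty\), and Luo and Ephremides~\cite{le} reduced it to a monotonicity conjecture. For given attempt probabilities there are implicit criteria~\cite{szp} and Lyapunov bounds~\cite{km}; further references are in~\cite{xww}. When the users observe their channels, stability results are available for symmetric networks~\cite{at} and for two users~\cite{fe,je}.

Ganesan~\cite{gan} studied a model in which a successful slot carries a random number of packets. That paper gives a sufficient condition for transience under fourth moment assumptions, and non-matching bounds on the recurrence region in the single packet case. We determine the recurrence region of this model exactly, for every \(M\), provided that a usable slot carries on average at least three arrival bursts.

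\subsection*{Channel Model}
We follow the notation of~\cite{gan}. In slot \(n\), user \(U_i\) receives \(A_i(n)\) new packets and is prepared to send \(W_i(n)\) packets. The \(2M\) sequences \(\{A_i(n)\}_{n\geq1}\) and \(\{W_i(n)\}_{n\geq 1}\) are mutually independent, and each is i.i.d., nonnegative and integer valued with finite mean. Set
\begin{equation}\label{par}
\begin{aligned}
\lambda_i&=\mathbb{E}A_i(n), & \alpha_i&=\mathbb{P}(A_i(n)\geq1), & b_i&=\lambda_i/\alpha_i,\\
C_i&=\mathbb{E}W_i(n), & p_i&=\mathbb{P}(W_i(n)\geq1).
\end{aligned}
\end{equation}
We assume throughout that \(0<\alpha_i<1\) and \(0<p_i<1\). A nonzero arrival is called a \emph{burst}, so \(b_i\) is the mean burst size.

Let \(Q_i(n)\) be the backlog of \(U_i\) at the end of slot \(n\), with \(Q_i(0)=0\). User \(U_i\) \emph{transmits} in slot \(n+1\) if \(Q_i(n)\geq1\) and \(W_i(n+1)\geq1\). It \emph{succeeds} if it is the only user to transmit, and we denote this event by \(S_i(n+1)\). Then
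\begin{equation}\label{q_def}
Q_i(n+1)=Q_i(n)+A_i(n+1)-\min(Q_i(n),W_i(n+1))\,\ind(S_i(n+1)).
\end{equation}
The Markov chain \(\underline{Q}(n)=(Q_1(n),\ldots,Q_M(n))\) can reach the origin from every state. It is therefore irreducible on the set of states reachable from the origin, which we take as its state space.

Our first result is for fixed laws of the \(A_i\) and \(W_i\). Write \(\underline{\lambda}=(\lambda_1,\ldots,\lambda_M)\), let
\begin{equation}\label{m_def}
m_i:=\max\left(\frac{C_i}{p_i},\,3b_i\right),
\end{equation}
and define
\begin{equation}\label{s_def}
{\cal S}:=\bigcup_{\underline{q}\,\in\,\prod_i(0,p_i]}\Big\{\underline{x}\in(0,\infty)^M: x_i<m_iq_i\prod_{j\neq i}(1-q_j)\text{ for all }i\Big\}.
\end{equation}

\begin{Theorem}\label{thm1}
(a) If \(\lambda_i<C_i\prod_{j\neq i}(1-p_j)\) for all \(i\), then \(\{\underline{Q}(n)\}\) is positive recurrent.

(b) If \(\underline{\lambda}\notin{\cal S}\), then \(\{\underline{Q}(n)\}\) is not positive recurrent. If \(\underline{\lambda}\) is not in the closure \(\mathrm{cl}({\cal S})\), then \(\{\underline{Q}(n)\}\) is transient and
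\begin{equation}\label{growth}
\liminf_{n\to\infty}\frac1n\sum_{i=1}^MQ_i(n)>0\quad\text{almost surely.}
\end{equation}
\end{Theorem}

Part (a) is the standard comparison with saturated queues. The new statement is part (b), and it matches part (a) once the users are allowed to choose when to attempt.

To describe this choice, let \(H_i(n)\) be the number of packets that the channel of \(U_i\) can carry in slot \(n\). The sequences \(\{H_i(n)\}_{n\geq1}\) are i.i.d., independent of each other and of the arrivals, and satisfy \(0<\mathbb{E}H_i(1)<\infty\). An \emph{access rule} for \(U_i\) is a function \(f_i:\{1,2,\ldots\}\to[0,1]\). When \(H_i(n)\geq1\), the user tosses an independent coin and sets \(W_i(n)=H_i(n)\) with probability \(f_i(H_i(n))\). In all other cases \(W_i(n)=0\). As above, we consider rules with \(0<p_i<1\). A \emph{threshold rule}, as in the channel-aware Aloha of Qin and Berry~\cite{qb}, has \(f_i=0\) below some level and \(f_i=1\) above it, with an arbitrary value at the level itself.

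For \(0<q\leq1\) put
\begin{equation}\label{h_def}
h_i(q):=\sum_{r\geq1}\min\big(q,\mathbb{P}(H_i(1)\geq r)\big),
\end{equation}
which is the capacity per slot contained in the best fraction \(q\) of the slots of \(U_i\). The saturation throughput region is the open set
\begin{equation}\label{c_def}
{\cal C}:=\bigcup_{\underline{q}\in(0,1)^M}\Big\{\underline{x}\in(0,\infty)^M: x_i<h_i(q_i)\prod_{j\neq i}(1-q_j)\text{ for all }i\Big\}.
\end{equation}

\begin{Theorem}\label{thm2}
Let \(M\) be arbitrary and suppose that
\begin{equation}\label{three}
\mathbb{E}\big(H_i(1)\mid H_i(1)\geq1\big)\geq3\,\mathbb{E}\big(A_i(1)\mid A_i(1)\geq1\big)\quad\text{for all }i.
\end{equation}
There are access rules making \(\{\underline{Q}(n)\}\) positive recurrent if and only if \(\underline{\lambda}\in{\cal C}\), and in that case threshold rules suffice. If \(\underline{\lambda}\notin\mathrm{cl}({\cal C})\), then for all access rules the chain is transient and~(\ref{growth}) holds.
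\end{Theorem}

Thus, among arrival laws satisfying~(\ref{three}), only the means matter.

For the simplest special case, take Bernoulli arrivals and let \(W_i(n)\) equal a fixed integer \(K_i\) with probability \(p_i\), and zero otherwise. As in~\cite{gan}, define the recurrence region \({\cal R}\) as the set of \(\underline{\lambda}\in(0,1)^M\) for which some \(\underline{p}\in(0,1)^M\) gives a positive recurrent chain.

\begin{Corollary}\label{cor1}
If the arrivals are Bernoulli and \(K_i\geq3\) for all \(i\), then
\[
{\cal R}=\bigcup_{\underline{p}\in(0,1)^M}\Big\{\underline{\lambda}\in(0,1)^M:\lambda_i<K_ip_i\prod_{j\neq i}(1-p_j)\text{ for all }i\Big\}.
\]
\end{Corollary}

Up to the boundary, the same formula with all \(K_i=1\) is the classical conjecture. Our proof does not cover \(K_i=1\) or \(K_i=2\), and we do not claim that the constant \(3\) in~(\ref{three}) is the best possible.

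The proof uses no correlation inequality. A user whose queue empties starts again with a single burst, so an early success leaves part of a slot unused. We build a Lyapunov function that records this loss, and show in every state that it outweighs the benefit of the empty queues to the other users.

Section~\ref{pf1} contains the proof of Theorem~\ref{thm1}. In Section~\ref{pf2} we deduce Theorem~\ref{thm2} and Corollary~\ref{cor1}.

\section{Proof of Theorem~\ref{thm1}}\label{pf1}
For \(n\geq1\) let \(Y_i(n):=Q_i(n)-A_i(n)\geq0\) be the backlog after the departures of slot \(n\) and before its arrivals. Then \(Y_i(1)=0\) and
\begin{equation}\label{y_rec}
Y_i(n+1)=Y_i(n)+A_i(n)-\min\big(Y_i(n)+A_i(n),W_i(n+1)\big)\ind(S_i(n+1)).
\end{equation}
The variables \(A_j(n),W_j(n+1)\), \(1\leq j\leq M\), are independent of the earlier arrival and attempt variables, which determine \(\underline{Y}(1),\ldots,\underline{Y}(n)\).

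\subsection*{Lower bound}
We use the dominant system argument of~\cite{tm,re}. Let
\[V_i(n):=W_i(n)\ind(W_j(n)=0\text{ for all }j\neq i).\]
By~(\ref{y_rec}),
\[Y_i(n+1)\leq\max\big(0,\,Y_i(n)+A_i(n)-V_i(n+1)\big).\]
Under the hypothesis of (a), the i.i.d.\ variables \(A_i(n)-V_i(n+1)\) have negative mean. Iterating and reversing time as in~\cite{loy}, we see that \(Y_i(n)\) is stochastically smaller than the supremum of the random walk with these steps. This supremum is almost surely finite, so the laws of \(\underline{Q}(n)\) are tight. For an irreducible chain that is not positive recurrent, the probability of each finite set tends to zero. This proves (a).

\subsection*{Upper bound}
Assume that \(\underline{\lambda}\notin{\cal S}\) and put \(\mu_i:=\lambda_i/m_i\).

\medskip\noindent\emph{Step 1: The reference point.}
For \(\beta>0\) let \(q_i=\beta\mu_i/(1+\beta\mu_i)\), a parametrization also used in~\cite{xww}. Each \(q_i\) increases continuously from \(0\) to \(1\) with \(\beta\). Fix the smallest \(\beta\) at which either \(\sum_iq_i=1\) or \(q_l=p_l\) for some \(l\). Then \(0<q_i\leq p_i\) for all \(i\) and \(\sum_iq_i\leq1\). Writing
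\[P:=\prod_j(1-q_j),\qquad s_i:=\prod_{j\neq i}(1-q_j),\qquad \kappa:=\frac1{\beta P},\]
we have
\begin{equation}\label{kappa}
\mu_i=\kappa\,q_is_i\quad\text{for all }i.
\end{equation}
If \(\kappa<1\) then \(\underline{\lambda}\in{\cal S}\), and if \(\kappa=1\) then \(\underline{\lambda}\in\mathrm{cl}({\cal S})\). Hence \(\kappa\geq1\), and \(\kappa>1\) when \(\underline{\lambda}\notin\mathrm{cl}({\cal S})\).

We claim that
\begin{equation}\label{alpha_low}
q_i\leq0.58\quad\text{and}\quad\alpha_i\geq q_i\left(q_i+\tfrac23\right)\quad\text{for all }i.
\end{equation}
Since \(m_i\geq3b_i\), we have \(1>\alpha_i\geq3\mu_i\geq3q_is_i\). Also \(s_i\geq1-\sum_{j\neq i}q_j\geq q_i\), so \(q_i<1/\sqrt3<0.58\). Next, \(\log(1-y)\geq-3y/2\) on \([0,0.58]\), by concavity and because \(\log0.42>-0.87\). Using \(3e^{-3/2}>2/3\), we get
\[3s_i\geq3e^{-3(1-q_i)/2}\geq\tfrac23\left(1+\tfrac32q_i\right)=q_i+\tfrac23,\]
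which proves~(\ref{alpha_low}).

Define a probability vector \((w_1,\ldots,w_M)\) as follows. If \(\sum_iq_i=1\), let \(w_i=q_i\) for all \(i\). Otherwise choose \(l\) with \(q_l=p_l\), let \(w_i=q_i\) for \(i\neq l\), and let \(w_l=1-\sum_{i\neq l}q_i>q_l\). Finally set
\begin{equation}\label{const}
\tau_i:=\frac{p_i-q_i}{1-q_i},\qquad k_i:=1-e^{-p_i/(3q_i)},\qquad r_i:=\frac{w_i}{q_i}(1-q_i)e^{-\tau_i}.
\end{equation}
Note that \(0\leq\tau_i<1\) and \(0<k_i<1\).

\medskip\noindent\emph{Step 2: The Lyapunov function.}
We mark a queue with the symbol \(*\) when, since it was last empty, it has received exactly one burst and has had no success. Formally, let \(Z_i(1)=0\). Put \(Z_i(n+1)=*\) if \(S_i(n+1)\) does not occur and either
\[Z_i(n)=0,\ A_i(n)\geq1\qquad\text{or}\qquad Z_i(n)=*,\ A_i(n)=0.\]
In all other cases put \(Z_i(n+1)=Y_i(n+1)\). Thus \(Z_i(n)=0\) exactly when \(Y_i(n)=0\). Let \({\cal F}_n\) be the \(\sigma\)-field generated by \(\underline{Z}(1),\ldots,\underline{Z}(n)\).

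This filtration does not reveal the size of a marked queue. Indeed, fix an atom of \({\cal F}_n\) on which \(Z_i(n)=*\), and let \(n'<n\) be the last time with \(Z_i(n')=0\). On this atom \(Y_i(n)=A_i(n')\geq1\), and \(U_i\) has no success in slots \(n'+1,\ldots,n\). Replacing \(A_i(n')\) by any other positive value does not change who transmits up to slot \(n\), so it does not change \(\underline{Z}(1),\ldots,\underline{Z}(n)\). The atom is therefore the intersection of \(\{A_i(n')\geq1\}\) with an event independent of \(A_i(n')\). It follows that, given \({\cal F}_n\), a marked queue has the law of one burst. In particular,
\begin{equation}\label{hidden}
\mathbb{E}(Y_i(n)\mid{\cal F}_n)=b_i\quad\text{on }\{Z_i(n)=*\}.
\end{equation}

Define
\begin{equation}\label{l_def}
L_i(n):=\begin{cases}(1+k_i)b_i&\text{if }Z_i(n)=*,\\ Z_i(n)&\text{otherwise,}\end{cases}
\qquad L(n):=\sum_{i=1}^M\frac{r_i}{m_i}L_i(n).
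\end{equation}
To each user attach three numbers, according to its state at time \(n\):
\begin{equation}\label{table}
(a_i,\gamma_i,g_i):=\begin{cases}
(p_i,\ 1,\ 1)&\text{if }Z_i(n)\in\{1,2,\ldots\},\\[2pt]
(p_i,\ \frac23,\ 1-k_i)&\text{if }Z_i(n)=*,\\[2pt]
(\alpha_ip_i,\ \frac{1+k_i}3,\ 1+k_i)&\text{if }Z_i(n)=0.
\end{cases}
\end{equation}
Given \({\cal F}_n\), the users transmit in slot \(n+1\) independently, with probabilities \(a_i\). Hence
\[z_i:=\mathbb{P}(S_i(n+1)\mid{\cal F}_n)=a_i\prod_{j\neq i}(1-a_j).\]
We claim that
\begin{equation}\label{drift_i}
\Delta_i:=\mathbb{E}\big(L_i(n+1)-L_i(n)\mid{\cal F}_n\big)\geq\lambda_ig_i-m_i\gamma_iz_i.
\end{equation}

If \(Z_i(n)\in\{1,2,\ldots\}\), then by~(\ref{y_rec}) the increment is at least \(A_i(n)-W_i(n+1)\ind(S_i(n+1))\). So \(\Delta_i\geq\lambda_i-(C_i/p_i)z_i\).

If \(Z_i(n)=*\), then \(S_i(n+1)\), \(A_i(n)\) and \(Y_i(n)\) are conditionally independent. When there is no success, the queue stays marked if \(A_i(n)=0\), and otherwise \(L_i(n+1)=Y_i(n)+A_i(n)\). When there is a success, \(L_i(n+1)\geq0\). By~(\ref{hidden}),
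\[
\Delta_i\geq(1-z_i)\big[(1-\alpha_i)(1+k_i)+2\alpha_i\big]b_i-(1+k_i)b_i\geq(1-k_i)\lambda_i-2b_iz_i,
\]
where we used that the bracket is at most \(2\).

If \(Z_i(n)=0\), then a success requires \(A_i(n)\geq1\), so the queue becomes marked with probability \(\alpha_i-z_i\). Thus \(\Delta_i\geq(1+k_i)\lambda_i-(1+k_i)b_iz_i\).

Since \(C_i/p_i\leq m_i\) and \(b_i\leq m_i/3\), this proves~(\ref{drift_i}) in all three cases. Summing over \(i\) and using~(\ref{kappa}), we get
\begin{equation}\label{drift}
\mathbb{E}\big(L(n+1)-L(n)\mid{\cal F}_n\big)\geq\kappa\sum_ir_iq_is_ig_i-\sum_ir_i\gamma_iz_i.
\end{equation}
The next two steps show that, for all \(3^M\) combinations of the cases in~(\ref{table}),
\begin{equation}\label{key}
\sum_ir_i\gamma_iz_i\leq\sum_ir_iq_is_ig_i.
\end{equation}

\medskip\noindent\emph{Step 3: Two inequalities.}
For \(u>0\) and \(v\geq0\) let
\[G(u,v):=\max_{0\leq\theta\leq1}e^{\theta}\big((1-\theta)u+v\big).\]
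As a maximum of linear functions with nonnegative coefficients, \(G\) is convex and is nondecreasing in each variable. The maximum over all real \(\theta\) is attained at \(\theta=v/u\), so
\begin{equation}\label{g_exp}
G(u,v)\leq ue^{v/u},\quad\text{with equality if }v\leq u.
\end{equation}
The first lemma separates the users.

\begin{Lemma}\label{lem1}
For all positive \(u_1,\ldots,u_M\) and \(v_1,\ldots,v_M\),
\[\sum_iv_i\prod_{j\neq i}u_j\leq\frac1e\prod_iG(u_i,v_i).\]
\end{Lemma}

\begin{proof}
Let \(D=\sum_iv_i/u_i\) and \(\theta_i=v_i/(u_iD)\), so that \(\sum_i\theta_i=1\). By the weighted arithmetic--geometric mean inequality,
\[G(u_i,v_i)\geq u_ie^{\theta_i}(1-\theta_i+\theta_iD)\geq u_i(eD)^{\theta_i}.\]
The product of the right hand sides is \(eD\prod_iu_i\).
\end{proof}

The second lemma bounds the factor of a single user.

\begin{Lemma}\label{lem2}
Let \(0<q\leq p<1\), \(q\leq0.58\) and \(q(q+\frac23)\leq\alpha\leq1\). Put
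\[\tau=\frac{p-q}{1-q},\qquad k=1-e^{-p/(3q)},\qquad\rho=(1-q)e^{-\tau}.\]
If \((a,\gamma,g)\) is one of \((p,1,1)\), \((p,\frac23,1-k)\) and \((\alpha p,\frac{1+k}3,1+k)\), then
\begin{equation}\label{one}
G(1-a,\rho\gamma a)\leq(1-q)\big(e^{1-\tau}g\big)^q.
\end{equation}
\end{Lemma}

\begin{proof}
We have \(1-p=(1-q)(1-\tau)\leq\rho\) and \(p-\tau=q(1-\tau)\). So for \(0\leq\gamma\leq1\), monotonicity and~(\ref{g_exp}) give
\begin{equation}\label{full}
G(1-p,\rho\gamma p)\leq G(\rho,\rho\gamma p)=\rho e^{\gamma p}=(1-q)e^{q(1-\tau)}e^{-(1-\gamma)p}.
\end{equation}
Since \(e^{-p/3}=(1-k)^q\), this proves~(\ref{one}) for the first two triples.

Now let \(\gamma=(1+k)/3\) and \(g=1+k\). Put \(y=p\min(1,q+\frac23)\), so that \(qy\leq\alpha p\leq p\). The left side of~(\ref{one}) is convex in \(a\), and~(\ref{one}) holds at \(a=p\) by~(\ref{full}). It is therefore enough to check it at \(a=qy\). Since \(qy\leq q\), we get from~(\ref{g_exp}) that
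\[
\frac{G(1-qy,\rho\gamma qy)}{1-q}\leq\frac{1-qy}{1-q}\exp\big(q\gamma ye^{-\tau}\big)\leq\exp\left(q\,\frac{1-y}{1-q}+q\gamma ye^{-\tau}\right).
\]
As \(\frac{1-y}{1-q}=1-\tau+\frac{p-y}{1-q}\), it remains to prove that
\begin{equation}\label{scalar}
\frac{p-y}{1-q}+\frac{1+k}3\,ye^{-\tau}\leq\log(1+k).
\end{equation}
Write \(t=p/q\geq1\), so that \(k=1-e^{-t/3}>0.283\).

Suppose first that \(q\geq1/3\). Then \(y=p\), and
\[p=q+(1-q)\tau\leq0.58+0.42\tau\leq0.58e^{\tau}.\]
The function \(x\mapsto(\log x)/x\) increases on \([1,2]\), so
\[\frac{3\log(1+k)}{1+k}\geq\frac{3\log1.283}{1.283}>0.582>ye^{-\tau},\]
which is~(\ref{scalar}).

Suppose now that \(q<1/3\). Then \(y=p(q+\frac23)\) and
\[pe^{-\tau}\leq\tfrac13(1+2\tau)e^{-\tau}\leq\tfrac23e^{-1/2}<0.405.\]
So the left side of~(\ref{scalar}) is at most
\begin{equation}\label{scalar2}
\frac{p(1-3q)}{3(1-q)}+0.135\,(1+k)\left(q+\tfrac23\right).
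\end{equation}

If \(t\geq3\), we bound the first term by \((1-2q)/3\). Since \(0.135(1+k)<2/3\), the sum~(\ref{scalar2}) is then at most \(\frac13+0.09(1+k)\). Here \(k>0.632\), and \(\log x-0.09x\) increases on \([1,2]\). Thus
\[\log(1+k)-0.09(1+k)\geq\log1.632-0.09\cdot1.632>0.342>\tfrac13,\]
and~(\ref{scalar}) follows.

If \(1\leq t\leq3\), we use \(p=tq\), \(q(1-3q)\leq1/12\) and \(3(1-q)\geq2\) to bound~(\ref{scalar2}) by \(t/24+0.135(1+k)\). The function
\[\psi(t):=\log\big(2-e^{-t/3}\big)-0.135\big(2-e^{-t/3}\big)\]
is concave, being an increasing concave function of a concave function. Moreover \(\psi(1)>0.07>1/24\) and \(\psi(3)>0.26>3/24\). Hence \(\psi(t)\geq t/24\) on \([1,3]\), which again gives~(\ref{scalar}).
\end{proof}

\medskip\noindent\emph{Step 4: Proof of~(\ref{key}).}
We first show that for every \(i\),
\begin{equation}\label{one_w}
G(1-a_i,r_i\gamma_ia_i)\leq(1-q_i)\big(e^{1-\tau_i}g_i\big)^{w_i}.
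\end{equation}
If \(w_i=q_i\), this is Lemma~\ref{lem2}, which applies by~(\ref{alpha_low}).

If \(w_i>q_i\), then \(p_i=q_i\), so \(\tau_i=0\) and \(a_i\leq q_i\). Put \(\eta=w_i/q_i>1\), \(u=1-a_i\) and \(v=(1-q_i)\gamma_ia_i\). Then \(v\leq1-q_i\leq u\) and \(r_i\gamma_ia_i=\eta v\). By~(\ref{g_exp}) and Lemma~\ref{lem2},
\[
\frac{G(u,\eta v)}{1-q_i}\leq\frac{u}{1-q_i}\,e^{\eta v/u}\leq\left(\frac{ue^{v/u}}{1-q_i}\right)^{\eta}=\left(\frac{G(u,v)}{1-q_i}\right)^{\eta}\leq(eg_i)^{w_i}.
\]
This proves~(\ref{one_w}).

Now apply Lemma~\ref{lem1} with \(u_i=1-a_i\) and \(v_i=r_i\gamma_ia_i\). Using~(\ref{one_w}), \(\sum_iw_i=1\) and the arithmetic--geometric mean inequality, we get
\[
\sum_ir_i\gamma_iz_i\leq P\prod_i\big(e^{-\tau_i}g_i\big)^{w_i}\leq P\sum_iw_ie^{-\tau_i}g_i.
\]
By~(\ref{const}), \(Pw_ie^{-\tau_i}=r_iq_is_i\), and so~(\ref{key}) holds.

\medskip\noindent\emph{Step 5: Conclusion.}
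From~(\ref{drift}),~(\ref{key}) and \(g_i\geq1-k_i\), we have for all \(n\geq1\) that
\begin{equation}\label{sub}
\mathbb{E}\big(L(n+1)-L(n)\mid{\cal F}_n\big)\geq\epsilon:=(\kappa-1)\sum_ir_iq_is_i(1-k_i)\geq0.
\end{equation}
The increment \(\xi_i(n):=L_i(n+1)-L_i(n)\) satisfies
\[|\xi_i(n)|\leq A_i(n)+W_i(n+1)+2b_i+Y_i(n)\ind(Z_i(n)=*).\]
A marked queue has the conditional law of one burst, so there is an integrable random variable \(X_i\geq0\) such that
\begin{equation}\label{dom}
\mathbb{P}(|\xi_i(n)|>x\mid{\cal F}_n)\leq\mathbb{P}(X_i>x)\quad\text{for all }n\text{ and }x.
\end{equation}

Suppose that \(\{\underline{Q}(n)\}\) is positive recurrent, and let
\[T:=\inf\{n\geq2:Z_i(n)=0\text{ for all }i\}.\]
Since \(Y_i(n)\leq Q_i(n)\), this stopping time is at most the second return time of \(\{\underline{Q}(n)\}\) to the origin. Hence \(\mathbb{E}T<\infty\). By~(\ref{sub}) and~(\ref{dom}), \(L\) is a submartingale whose absolute increments have bounded conditional means. Optional stopping therefore gives \(0=\mathbb{E}L(T)\geq\mathbb{E}L(2)\). But \(L(2)\geq0\), and \(L(2)>0\) on the event \(\{A_1(1)\geq1,\ W_1(2)=0\}\), which has positive probability. This contradiction proves the first assertion of (b).

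Finally let \(\underline{\lambda}\notin\mathrm{cl}({\cal S})\), so that \(\epsilon>0\). Put \(\xi_i'(n)=\xi_i(n)\ind(|\xi_i(n)|\leq n)\). By~(\ref{dom}) and \(\mathbb{E}X_i<\infty\),
\[
\sum_n\mathbb{P}\big(\xi_i'(n)\neq\xi_i(n)\big)<\infty,\qquad
\sum_n\frac{\mathbb{E}\,\xi_i'(n)^2}{n^2}\leq\sum_n\frac{\mathbb{E}\min(X_i,n)^2}{n^2}<\infty,
\]
and
\[\big|\mathbb{E}(\xi_i(n)-\xi_i'(n)\mid{\cal F}_n)\big|\leq\mathbb{E}X_i\ind(X_i>n)\longrightarrow0.\]
The Borel--Cantelli lemma and the strong law for square integrable martingales now give
\[\frac1N\sum_{n=1}^N\big(\xi_i(n)-\mathbb{E}(\xi_i(n)\mid{\cal F}_n)\big)\longrightarrow0\quad\text{almost surely.}\]
Together with~(\ref{sub}), this shows that \(\liminf_nL(n)/n\geq\epsilon\) almost surely. Since \(L_i(n)\leq Q_i(n)+2b_i\), we obtain~(\ref{growth}), and in particular the chain is transient. \qed

\section{Proofs of Theorem~\ref{thm2} and Corollary~\ref{cor1}}\label{pf2}
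Write \(\pi_i=\mathbb{P}(H_i(1)\geq1)\). By~(\ref{h_def}), the ratio \(h_i(q)/q\) is nonincreasing in \(q\), and \(h_i(q)=\mathbb{E}H_i(1)\) for \(q\geq\pi_i\).

\subsection*{Lower bound}
Let \(\underline{\lambda}\in{\cal C}\) and choose \(\underline{q}\) as in~(\ref{c_def}). Replacing each \(q_i\) by \(\min(q_i,\pi_i)\) preserves all the inequalities, so we may assume that \(q_i\leq\pi_i\). Let \(U_i\) use a threshold rule with attempt probability \(q_i\). Then
\[\mathbb{P}(W_i(1)\geq r)=\min\big(q_i,\mathbb{P}(H_i(1)\geq r)\big)\quad\text{for all }r\geq1,\]
so \(C_i=h_i(q_i)\). Theorem~\ref{thm1}(a) gives positive recurrence.

\subsection*{Upper bound}
Fix arbitrary access rules. Since \(W_i(1)\leq H_i(1)\), we have \(p_i\leq\pi_i\) and
\[C_i=\sum_{r\geq1}\mathbb{P}(W_i(1)\geq r)\leq h_i(p_i).\]
By~(\ref{three}) we also have \(3b_i\leq h_i(\pi_i)/\pi_i\leq h_i(p_i)/p_i\). Hence the constant in~(\ref{m_def}) satisfies \(m_i\leq h_i(p_i)/p_i\), and so
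\[m_iq\leq h_i(q)\quad\text{for all }0<q\leq p_i.\]
Thus \({\cal S}\subseteq{\cal C}\) for every choice of access rules. Theorem~\ref{thm1}(b) now gives the remaining assertions of Theorem~\ref{thm2}.

For Corollary~\ref{cor1}, take \(H_i(n)=K_i\) for all \(n\). An access rule is then just an attempt probability, and \(h_i(q)=K_iq\). Bernoulli arrivals have \(b_i=1\), so~(\ref{three}) reads \(K_i\geq3\). Theorem~\ref{thm2} gives \({\cal R}={\cal C}\cap(0,1)^M\). \qed

\end{document}
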